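\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\fk}{{\mathfrak k}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tv}{\operatorname{tv}}

\begin{document}

\title{An optimal Cram\'er-Rao bound on Lie groups in terms of iterated brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In 2015, Bonnabel and Barrau showed that on a Lie group the covariance of an unbiased estimator is at least the inverse Fisher matrix $J^{-1}$, up to a small curvature correction. We determine the best bound that $J$ can give, up to a factor depending only on the dimension $n$ of the group. It is the sum of $J^{-1}$ and of its iterated Lie brackets of length at most $n$. The bound neglects no term, applies on average to biased estimators, and is uniform in the conditioning of $J$. For every $J$ with small inverse, we construct a model with Fisher matrix $J$ and an unbiased estimator that reaches it. The brackets can exceed $J^{-1}$ by an arbitrarily large factor at arbitrarily small noise, already on $SO(3)$. The result is global on simply connected nilpotent groups, and it extends to homogeneous spaces.
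\end{abstract}

\section{Introduction}

For a parameter in a vector space, the Cram\'er-Rao bound extracts all there is in the Fisher matrix $J$: an unbiased estimator has covariance at least $J^{-1}$, and for every $J$ a Gaussian model reaches this value. Versions on manifolds are due to Hendriks \cite{hendriks}, Oller and Corcuera \cite{oller}, Smith \cite{smith} and Boumal \cite{boumal}, and a Bayesian version to Jupp \cite{jupp}. Bonnabel and Barrau \cite{BB} treated Lie groups, expressed the leading correction with the Lie bracket, and asked for results on homogeneous spaces and with a large domain of validity. Exact bounds on groups followed \cite{solo,labsir}, and Khan and Chirikjian \cite{khan} covered homogeneous spaces. These Cram\'er-Rao bounds on groups and homogeneous spaces have the form $MJ^{-1}M^T$, where $M$ is close to the identity for small unbiased errors. This leaves open whether, for a given $J$, any model comes near them.

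Attitude estimation shows that the answer can be negative. Suppose the Fisher matrix on $SO(3)$ is $\mathrm{diag}(\sigma^{-2},\sigma^{-2},\tau^{-2})$ in an invariant basis, with $\tau\leq\sigma\ll1$. Rotations of angle $\sigma$ about the first two axes are hard to detect. So is their commutator, which is roughly a rotation of angle $\sigma^2$ about the third axis. We will see that the least possible variance is of order $\tau^2+\sigma^4$, whereas the bounds above give $\tau^2$. The ratio is unbounded, however small $\sigma$ is.

In this paper we solve the general problem up to constants depending only on the dimension. We prove a closed-form lower bound made of iterated brackets of $J^{-1}$, and a matching construction. The main difficulty is uniformity: the eigenvalues of $J$ may lie at unrelated scales and its axes are arbitrary, so that a long bracket may dominate shorter ones. A pivoting argument shows that brackets of length at most $n$ always suffice.

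Several ideas are borrowed. Lower bounds through the Hellinger distance go back to Le Cam \cite{lecam}. That regularity along vector fields passes to their commutators is the principle behind H\"ormander's theorem \cite{hormander} and the ball-box theorem of Nagel, Stein and Wainger \cite{NSW}. Street \cite{street} proved ball-box estimates that are uniform when the brackets of a family of fields are bounded combinations of that family, and our Lemma \ref{lem:closure} supplies such a property for every $J$. Eldredge, Gordina and Saloff-Coste \cite{EGS} estimated the volume of balls uniformly over the invariant metrics of $SU(2)$. Uncertainty inequalities for a fixed sub-Laplacian can be found in \cite{CRS}, and a bracket of two covariance matrices appears in the error propagation formulas of \cite{wang}.

\section{An optimal Cram\'er-Rao bound on Lie groups}

We keep the conventions of \cite{BB}: the parameter $g$ is perturbed into $\exp(x)g$, and the error of an estimate $\hat g$ is $g\hat g^{-1}$. Unless stated otherwise, the constants $c,C$ and those implied by $O(\cdot)$ are positive and depend only on $n$.

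\subsection{Preliminaries}

Let $G$ be a Lie group of dimension $n$. We fix a Euclidean norm on $\fg\approx\RR^n$ such that $|[x,y]|\leq|x|\,|y|$ and $\exp$ is injective on the closed unit ball. We call such a norm \emph{admissible}. Every Euclidean norm has an admissible multiple. Let $U_r=\exp\{|\xi|\leq r\}$. The map $\log$ is defined on $U_1$, and may be extended to $G$ in any measurable way. Put
$$
\Psi(\xi)=\frac{ad_\xi}{e^{ad_\xi}-1}=Id-\frac12ad_\xi+\frac1{12}ad_\xi^2-\cdots
$$
For $|\xi|\leq1$, both $\Psi(\xi)$ and its inverse have norm at most $2$. While it stays in the unit ball, the curve $\xi(t)=\log(\exp(t\beta)\exp(\xi_0))$ solves
\begin{equation}\label{eq:ode}
\dot\xi=\Psi(\xi)\beta .
\end{equation}

For a matrix $Q\succeq0$, we let $\norm{x}_Q^2=x^TQ^{-1}x$ on the range of $Q$, and $\norm x_Q=+\infty$ elsewhere. If $Q=\sum_av_av_a^T$, then $\norm x_Q$ is the least Euclidean norm of a vector $(t_a)$ such that $x=\sum_at_av_a$.

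A model is a family of laws $(\PP_g)_{g\in G}$ for an observation $X$. Let $h(\PP,\PP')=\norm{\sqrt{d\PP}-\sqrt{d\PP'}}_{L^2}$ be the Hellinger distance. It dominates the total variation distance $\tv(\PP,\PP')=\sup_A|\PP(A)-\PP'(A)|$. Given $\Sigma\succeq0$, our assumption on the model is
\begin{equation}\label{eq:info}
h\big(\PP_{\exp(x)g},\PP_g\big)\leq\tfrac12\norm x_\Sigma\qquad\text{for all }x\in\fg,\ g\in G .
\end{equation}
If $\Sigma$ is invertible and $g\mapsto\sqrt{d\PP_g}$ is $C^1$ in $L^2$, this says exactly that the intrinsic information matrix of \cite{BB} satisfies $J(g)\preceq\Sigma^{-1}$. In an equivariant model $J$ is constant, and one takes $\Sigma=J^{-1}$. A singular $\Sigma$ allows the information to be infinite in some directions.

Given a prior $\pi$ on $G$, the error covariance of an estimator is
$$
P=\int\EE_g\big(\log(g\hat g^{-1})\log(g\hat g^{-1})^T\big)\,d\pi(g),
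$$
and we assume it is finite. When the model and the estimator are equivariant, the law of the error does not depend on $g$, and the prior plays no role.

Finally, let $c_{ij}^k$ be the structure constants. The bracket of two covariance matrices is
$$
[\![Q,R]\!]^{kl}=\sum_{i,j,p,q}c_{ij}^k\,c_{pq}^l\,Q^{ip}R^{jq}.
$$
This is the covariance of $[x,y]$ for independent centered vectors $x,y$ with covariances $Q,R$. It is bilinear, and monotone for $\preceq$ in each argument. We define
$$
\Sigma_1=\Sigma,\qquad\Sigma_{k+1}=[\![\Sigma,\Sigma_k]\!],\qquad
\boxed{B(\Sigma)=\Sigma_1+\Sigma_2+\cdots+\Sigma_n}.
$$
The matrix $B=B(\Sigma)$ depends on the Lie algebra only, and not on the norm.

\subsection{Main result}

\begin{theorem}\label{thm:lower}
There are constants $c,C,\rho>0$, depending only on $n$, with the following property. Let $\Sigma\preceq\rho\,Id$ and $g_0\in G$. There is a prior, depending only on $\Sigma$ and $g_0$ and supported in $\{\exp(x)g_0:\norm x_B\leq C\}$, such that for every model satisfying \eqref{eq:info}, and every estimator whose error lies in $U_{1/2}$ with probability at least $1/2$,
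\begin{equation}\label{eq:main}
\boxed{P\succeq c\,\Psi(\xi)\,B(\Sigma)\,\Psi(\xi)^T}
\end{equation}
for some $\xi$ with $|\xi|\leq1/2$ and $c\,\xi\xi^T\preceq P$.
\end{theorem}

The estimator may be biased. Those left out are grossly wrong half of the time. The vector $\xi$ is a typical value of the error, so that $\Psi(\xi)=Id+O(\norm P^{1/2})$. It plays the part of the factor $Id+\frac1{12}P.H$ of \cite{BB}, which approximates the mean of $\Psi$. The new feature is that $J^{-1}$ has become $B(J^{-1})$, and nothing larger is possible.

\begin{theorem}\label{thm:upper}
For $0<\varepsilon\leq1$ there is $L=L(n,\varepsilon)\geq1$ such that, for every $\Sigma\preceq L^{-2}Id$, there are an equivariant model satisfying \eqref{eq:info} and an unbiased equivariant estimator, with error in $U_{1/2}$, for which
\begin{equation}\label{eq:upper}
\boxed{P\preceq(1+\varepsilon)\big(\Sigma_1+L^2\Sigma_2+\cdots+L^{2n-2}\Sigma_n\big)}.
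\end{equation}
If $\Sigma$ is invertible, the model can be chosen with $J(g)=\Sigma^{-1}$ for all $g$.
\end{theorem}

We take $\rho=L(n,1)^{-2}$ in Theorem \ref{thm:lower}. Under the same hypothesis $\Sigma\preceq\rho\,Id$, Theorem \ref{thm:upper} then gives $P\preceq C\,B(\Sigma)$. The next statement compares the two bounds without the factor $\Psi$. Eigenvalues $\lambda_i$ are listed in decreasing order.

\begin{corollary}\label{cor:sharp}
In the setting of Theorem \ref{thm:lower}:
\begin{enumerate}
\item[(a)] $\lambda_i(P)\geq c\,\lambda_i(B)$ for every $i$.
\item[(b)] If $P\preceq KB$, then $P\succeq c(n,K)B$.
\item[(c)] If $P\preceq K\Sigma$, then $[\![\Sigma,\Sigma]\!]\preceq C(n,K)\Sigma$. Conversely, if $[\![\Sigma,\Sigma]\!]\preceq K\Sigma$, then the estimator of Theorem \ref{thm:upper} with $\varepsilon=1$ has $P\preceq C(n,K)\Sigma$.
\end{enumerate}
\end{corollary}

Thus the classical bound can be approached within a bounded factor exactly when the ellipsoid of $J^{-1}$ is closed under the bracket, up to a bounded factor. With repeated observations, $B$ also gives the fastest possible rates in the directions where the information may be infinite.

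\begin{corollary}\label{cor:iid}
Let $2\Sigma\preceq\rho\,Id$, let $1\leq k\leq n$, and let $m_k$ be the rank of $\Sigma_1+\cdots+\Sigma_k$, with $m_0=0$. Take $N\geq2$ independent observations from a model satisfying \eqref{eq:info}. With the prior and estimators of Theorem \ref{thm:lower} for $\Sigma/N$,
$$
\lambda_i(P)\geq c(\Sigma)\,N^{-k}\qquad\text{for }i\leq m_k .
$$
There is one such model, independent of $N$, with unbiased estimators for which $\lambda_i(P)\leq C(\Sigma)\,(\log^2N/N)^k$ for $i>m_{k-1}$.
\end{corollary}

\subsection{Proof of the result}

Write $\Sigma=\sum_{i=1}^nv_iv_i^T$ and $A_i=ad_{v_i}$. For $\alpha=(i_1,\dots,i_k)$, let $|\alpha|=k$ and $v_\alpha=A_{i_1}\cdots A_{i_{k-1}}v_{i_k}$. Then
$$
B=\sum_{1\leq|\alpha|\leq n}v_\alpha v_\alpha^T .
$$
Let $\fh$ be the subalgebra generated by the $v_i$. For a measure $\mu$ on $G$, we denote by $b\mu$ its image under left multiplication by $b$.

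\subsubsection{The ellipsoid of $B$ is closed under the bracket.}
The proof uses Gram-Schmidt orthogonalization with pivoting, in the spirit of the staircase algorithms of control theory \cite{paige}.

\begin{lemma}\label{lem:closure}
If $\Sigma\preceq Id$, the range of $B$ is $\fh$, and there is $\kappa=\kappa(n)\geq1$ such that
$$
|x|\leq\kappa\norm x_B,\qquad\norm{[x,y]}_B\leq\kappa\norm x_B\norm y_B\qquad(x,y\in\fh).
$$
\end{lemma}

\begin{proof}
We have $|v_i|\leq1$, so the $A_i$ have norm at most one and $|v_\alpha|\leq1$. This gives the first inequality on the range of $B$.

We construct orthogonal vectors $w_1,w_2,\dots$ Given $w_1,\dots,w_{k-1}$, let $\Pi_k$ be the projection onto their orthogonal complement, and let
$$
S_k=\{v_i:i\leq n\}\cup\{A_iw_j:i\leq n,\ j<k\}.
$$
Choose $s_k\in S_k$ maximizing $|\Pi_ks_k|$, and put $w_k=\Pi_ks_k$. We stop when the maximum is zero. This produces $m\leq n$ nonzero vectors, whose span $W$ contains $S_{m+1}$.

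The lengths $d_k=|w_k|$ are nonincreasing. Indeed, $|\Pi_{k+1}s|\leq|\Pi_ks|\leq d_k$ for $s\in S_k$, and the other elements of $S_{k+1}$ satisfy $|A_iw_k|\leq d_k$.

We claim that every $s\in S_{m+1}$ can be written as
\begin{equation}\label{eq:coord}
s=\sum_jt_jw_j\qquad\text{with }|t_j|\leq1 .
\end{equation}
We have $|t_j|d_j\leq|\Pi_js|$. If $s\in S_j$, this is at most $d_j$ by the choice of $s_j$. Otherwise $s=A_iw_k$ with $k\geq j$, and $|s|\leq d_k\leq d_j$. The claim follows.

Let $\mathcal N(x)$ be the $\ell^1$ norm of the coordinates of $x\in W$ in the basis $(w_j)$. By \eqref{eq:coord},
$$
\mathcal N(v_i)\leq n,\qquad\mathcal N(A_ix)\leq n\,\mathcal N(x).
$$
Hence $W$ contains all the $v_\alpha$, so it contains $\fh$, and $\mathcal N(v_\alpha)\leq n^{|\alpha|}$. It follows that $\mathcal N(x)\leq C\norm x_B$.

In the other direction, $w_k=s_k-\sum_{j<k}t_jw_j$ with $|t_j|\leq1$, where $s_k$ is some $v_i$ or some $A_iw_j$ with $j<k$. By induction, $w_k$ is a combination of the $v_\alpha$ with $|\alpha|\leq k$, with coefficients of $\ell^1$ norm at most $3^{k-1}$. So $W=\fh$ is the range of $B$, and $\norm x_B\leq3^n\mathcal N(x)$.

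Finally, $ad_{v_\alpha}$ is a signed sum of $2^{|\alpha|-1}$ products of $|\alpha|$ operators $A_i$. Thus $\mathcal N([v_\alpha,y])\leq(2n)^n\mathcal N(y)$ for $|\alpha|\leq n$. Expanding $x$ on the $v_\alpha$ gives the second inequality. \qed
\end{proof}

\subsubsection{Displacements in this ellipsoid are hard to detect.}
Let
$$
\ell(b)=\inf\Big\{\sum_j\norm{x_j}_\Sigma:\ b=\exp(x_1)\cdots\exp(x_q)\Big\}.
$$
This is the distance from the identity to $b$ for the invariant metric $\Sigma^{-1}$.

\begin{lemma}\label{lem:ball}
For $\eta>0$ there is $r=r(n,\eta)>0$ such that, if $\Sigma\preceq Id$ and $\norm\beta_B\leq r$, then $\ell(\exp\beta)\leq\eta$.
\end{lemma}

\begin{proof}
We work in $\fh$, of dimension $m$, with the norm $\norm\cdot_B$. By Lemma \ref{lem:closure}, the $A_i$ have norm at most $\kappa$. For a small $s>0$, let $\mathcal Y$ be the set of vectors
$$
y=e^{sA_{j_1}}\cdots e^{sA_{j_q}}v_j,\qquad0\leq q\leq n-1 .
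$$
They have norm at most $2$. Since $\exp(ty)$ is the conjugate of $\exp(tv_j)$ by $\exp(sv_{j_1})\cdots\exp(sv_{j_q})$, and $\norm{v_i}_\Sigma\leq1$,
\begin{equation}\label{eq:cost}
\ell(\exp(ty))\leq2(n-1)s+|t| .
\end{equation}

Put $D_i=(e^{sA_i}-Id)/s=A_i+O(s)$. For $|\alpha|=k\leq n$, the vector
$$
D_{i_1}\cdots D_{i_{k-1}}v_{i_k}=v_\alpha+O(s)
$$
is a combination of elements of $\mathcal Y$ with coefficients of $\ell^1$ norm at most $(2/s)^{n-1}$. A linear form $u$ of norm one satisfies $\sum_\alpha u(v_\alpha)^2=1$, so $|u(v_\alpha)|\geq c$ for some $\alpha$. If $s$ is small in terms of $n$, we deduce that
$$
\max_{y\in\mathcal Y}|u(y)|\geq a:=\tfrac c2(s/2)^{n-1}.
$$
We can therefore pick $y_1,\dots,y_m\in\mathcal Y$, each at distance at least $a$ from the span of the previous ones. The map $T:t\mapsto\sum t_jy_j$ then has determinant at least $a^m$ in absolute value, and $\norm{T^{-1}}\leq C(n,s)$.

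By Lemma \ref{lem:closure}, the Baker-Campbell-Hausdorff series converges uniformly on a ball of $\fh$ whose radius depends only on $n$. So for $|t|\leq c$,
$$
\exp(t_1y_1)\cdots\exp(t_my_m)=\exp(Tt+R(t)),\qquad R(0)=0,\quad\norm{DR(t)}\leq C|t| .
$$
There are $s'\leq s$ and $r>0$, depending only on $n$ and $s$, such that $t\mapsto T^{-1}(\beta-R(t))$ is a contraction of the ball $|t|\leq s'$ whenever $\norm\beta_B\leq r$. Its fixed point writes $\exp\beta$ as the above product. By \eqref{eq:cost}, $\ell(\exp\beta)\leq2n^2s$. We take $s\leq\eta/(2n^2)$. \qed
\end{proof}

\subsubsection{An uncertainty principle.}
Seen through $\log$, the orbits of a one-parameter subgroup are curved, and the covariance ellipsoid may be far too thin for a Taylor expansion to be of use. We use instead that these curves have bounded complexity.

\begin{lemma}\label{lem:variation}
There is $K_0=K_0(n)$ such that the following holds. Let $|\xi_0|\leq1/2$, $|\beta|\leq1/8$, let $u$ be a linear form, and put $f(t)=u(\log(\exp(t\beta)\exp\xi_0))$. Then, for all $\lambda>0$,
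$$
\int_{-1}^1\mathbf 1_{\{|f(t)|\leq\lambda\}}\,|f'(t)|\,dt\leq K_0\lambda .
$$
\end{lemma}

\begin{proof}
We may assume $|u|=1$. Regard the bracket in \eqref{eq:ode} as a parameter, ranging over the bilinear maps of norm at most one on $\RR^n$. The solution stays in the ball of radius $3/4$ for $|t|\leq1$. So $f'(t)$ is a real-analytic function of the bracket and of $(\xi_0,\beta,u,t)$, near a compact semialgebraic set that depends only on $n$.

We use Gabrielov's finiteness theorem: the fibers of a compact semianalytic subset of $\RR^p\times\RR^q$ over $\RR^p$ have a bounded number of connected components \cite[Theorem 3.14]{BM}. It shows that $\{t\in[-1,1]:f'(t)=0\}$ has at most $C$ components. Its complement consists of at most $C+1$ intervals on which $f$ is monotone, and each contributes at most $2\lambda$ to the integral. \qed
\end{proof}

\begin{proposition}\label{prop:up}
Let $\Sigma\preceq Id$, and let $\mu$ be a probability measure on $G$ such that
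\begin{equation}\label{eq:almost}
\tv(\mu,\exp(x)\mu)\leq\norm x_\Sigma\qquad\text{for all }x\in\fg .
\end{equation}
Let $P=\int\log(z)\log(z)^Td\mu(z)$ and $\delta>0$. Outside a set of $\mu$-measure at most $\delta$, every $z\in U_{1/2}$ satisfies, with $\xi=\log z$,
\begin{equation}\label{eq:up}
\xi\xi^T+\Psi(\xi)B\Psi(\xi)^T\preceq C(n,\delta)\,P .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove \eqref{eq:up} with $P'=P+\epsilon\,Id$ in place of $P$, since the sets where it fails increase as $\epsilon\downarrow0$. Let $\eta=\delta/(3n^2)$, and take $r$ from Lemma \ref{lem:ball}, with $r\leq1/(8\kappa)$.

The function $b\mapsto\tv(\mu,b\mu)$ is subadditive on $G$, so it is at most $\ell(b)$. Fix $\beta$ with $\norm\beta_B\leq r$. Then $|\beta|\leq1/8$, and
\begin{equation}\label{eq:shift}
\tv(\mu,\exp(t\beta)\mu)\leq\eta\qquad(0\leq t\leq1).
\end{equation}
Fix also $u$ with $u^TP'u=1$, and put $\lambda=\eta^{-1/2}$. By Chebyshev's inequality, $|u(\log z)|>\lambda$ on a set of measure at most $\eta$. Consider
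$$
\mathcal A=\big\{z\in U_{1/2}:\ |u(\log z)|\leq\lambda,\ \ |u(\Psi(\log z)\beta)|>K_0\lambda/\eta\big\}.
$$
For every $z\in G$, the set of $t\in[0,1]$ such that $\exp(t\beta)z\in\mathcal A$ has length at most $\eta$. Indeed, if it contains some $t_0$, apply Lemma \ref{lem:variation} with $\exp\xi_0=\exp(t_0\beta)z$, and use \eqref{eq:ode}. By \eqref{eq:shift} and Fubini's theorem,
$$
\mu(\mathcal A)\leq\eta+\int_0^1(\exp(t\beta)\mu)(\mathcal A)\,dt\leq2\eta .
$$
Hence, outside a set of measure $3\eta$, the points of $U_{1/2}$ satisfy
$$
|u(\xi)|\leq\lambda,\qquad|u(\Psi(\xi)\beta)|\leq K_0\lambda/\eta .
$$

Let $u$ run over the rows of $P'^{-1/2}$, and $\beta$ over $r$ times an orthonormal basis of $(\fh,\norm\cdot_B)$, so that $\sum\beta\beta^T=r^2B$. There are at most $n^2$ pairs. (If $\fh=0$, use $\beta=0$.) Outside a set of measure $\delta$, we get
$$
\operatorname{tr}\Big(P'^{-1/2}\big(\xi\xi^T+\Psi(\xi)B\Psi(\xi)^T\big)P'^{-1/2}\Big)\leq n\lambda^2+\frac{n^2K_0^2\lambda^2}{\eta^2r^2},
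$$
which gives \eqref{eq:up}. \qed
\end{proof}

\subsubsection{An optimal noise.}
The same measure will serve as the noise in Theorem \ref{thm:upper} and as the prior in Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:noise}
For $0<\varepsilon\leq1$ there are $L\geq1$, $R>0$ and $\theta<1$, depending only on $n$ and $\varepsilon$, with the following property. Let $\Sigma\preceq L^{-2}Id$ and $Q=\sum_{k=1}^nL^{2k-2}\Sigma_k$. There is a symmetric random vector $\xi$, with $|\xi|\leq1/2$, $\norm\xi_Q\leq R$ and $\EE(\xi\xi^T)\preceq(1+\varepsilon)Q$, such that the law $\nu$ of $\exp\xi$ satisfies
$$
h(\nu,\exp(x)\nu)\leq\tfrac\theta2\norm x_\Sigma\qquad\text{for all }x\in\fg .
$$
\end{lemma}

\begin{proof}
We have $Q=L^{-2}B(L^2\Sigma)$. Lemma \ref{lem:closure}, applied to $L^2\Sigma$, gives on $\fh$
\begin{equation}\label{eq:flat}
|x|\leq\frac\kappa L\norm x_Q,\qquad\norm{[x,y]}_Q\leq\frac\kappa L\norm x_Q\norm y_Q .
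\end{equation}
In this norm the group is thus almost commutative. Identify $(\fh,\norm\cdot_Q)$ with $\RR^m$. By truncating a Gaussian of variance $1+\varepsilon/2$, we find a smooth radial function $\phi\geq0$, supported in a ball of radius $R$, with
$$
\int\phi^2=1,\qquad\int yy^T\phi^2\preceq(1+\varepsilon)Id,\qquad4\int\nabla\phi\,\nabla\phi^T\preceq\theta_0^2\,Id,
$$
where $\theta_0<1$. The numbers $R,\theta_0$ can be chosen for all $m\leq n$ at once. Let $\xi$ have density $\phi^2$. For large $L$, the ball of radius $R+1$ lies in $\{|y|\leq1/2\}$.

For $x\in\fh$, left multiplication by $\exp(tx)$ is, in the chart $\log$, the flow of $V(y)=\Psi(y)x$. By \eqref{eq:flat}, on the ball of radius $R+1$ both $V-x$ and its derivative are at most $C(n,\varepsilon)\norm x_Q/L$. Differentiating the square root of the transported density,
\begin{equation}\label{eq:speed}
\lim_{t\to0}\frac{h(\nu,\exp(tx)\nu)}{|t|}=\Big\lVert V\cdot\nabla\phi+\frac12\phi\operatorname{div}V\Big\rVert_{L^2}\leq\Big(\frac{\theta_0}2+\frac{C(n,\varepsilon)}L\Big)\norm x_Q .
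\end{equation}
For large $L$, this is at most $\frac\theta2\norm x_Q$ with $\theta=(1+\theta_0)/2$. We conclude by the subadditivity of $b\mapsto h(\nu,b\nu)$, since $\norm x_Q\leq\norm x_\Sigma$. \qed
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}.}
Take $\nu$ from Lemma \ref{lem:noise} with $\varepsilon=1$, and let $\pi$ be the law of $Zg_0$ with $Z\sim\nu$. Its support is as stated, because $Q\preceq L^{2n}B$. Let $\mu$ be the law of $g\hat g(X)^{-1}$ when $g\sim\pi$ and $X\sim\PP_g$. For $b=\exp(x)$ and $g\sim\pi$, consider three laws for a pair (parameter, observation):
$$
(bg,X),\ X\sim\PP_g;\qquad(bg,X),\ X\sim\PP_{bg};\qquad(g,X),\ X\sim\PP_g .
$$
The first two are within $\frac12\norm x_\Sigma$ in total variation, by \eqref{eq:info}. The last two are within $\tv(b\pi,\pi)\leq\frac12\norm x_\Sigma$. The map $(g',X)\mapsto g'\hat g(X)^{-1}$ sends the first law to $b\mu$ and the last one to $\mu$. So $\mu$ satisfies \eqref{eq:almost}. Since $\mu(U_{1/2})\geq1/2$, Proposition \ref{prop:up} with $\delta=1/4$ provides the vector $\xi$. \qed

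\subsubsection{Proof of Theorem \ref{thm:upper}.}
Observe $X=Z^{-1}g$ with $Z\sim\nu$, and take $\hat g=X$. The model is equivariant and the error is $Z$. The estimator is therefore unbiased and satisfies \eqref{eq:upper}. Moreover $h(\PP_{bg},\PP_g)=h(b^{-1}\nu,\nu)$, which gives \eqref{eq:info}.

If $\Sigma$ is invertible, this model has a constant Fisher matrix $J_0\preceq\theta^2\Sigma^{-1}$. We add an independent observation with Fisher matrix $\Sigma^{-1}-J_0\succ0$, which the estimator ignores. It remains to see that every $F\succ0$ is the Fisher matrix of an equivariant model.

Let $y$ have density $\phi^2$ on $\RR^n$, rescaled so that $4\int\nabla\phi\,\nabla\phi^T=Id$. With probability $t^2$ observe $\exp(tF^{-1/2}y)^{-1}g$, and otherwise observe nothing. By the equality in \eqref{eq:speed}, the Fisher matrix of this model tends to $F$ as $t\to0$. The set of Fisher matrices of equivariant models is convex, since one can draw an experiment at random and record which one was drawn. A convex set whose closure contains the open cone of positive matrices contains that cone. \qed

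\subsubsection{Proof of Corollary \ref{cor:sharp}.}
Part (a) follows from \eqref{eq:main} and $\norm{\Psi(\xi)^{-1}}\leq2$.

In (b), we have $c\,\xi\xi^T\preceq KB$, so $\xi\in\fh$ and $\norm\xi_B\leq\sqrt{K/c}$. By Lemma \ref{lem:closure}, the operator $\Psi(\xi)^{-1}=\sum_jad_\xi^j/(j+1)!$ has norm at most $C(n,K)$ on $(\fh,\norm\cdot_B)$. Hence $B\preceq C(n,K)^2\,\Psi(\xi)B\Psi(\xi)^T$, and \eqref{eq:main} applies.

In (c), $P\preceq K\Sigma\preceq KB$ and (b) give $c(n,K)\Sigma_2\preceq K\Sigma$. Conversely, $\Sigma_2\preceq K\Sigma$ implies $\Sigma_k\preceq K^{k-1}\Sigma$ by monotonicity of the bracket. \qed

\subsubsection{Proof of Corollary \ref{cor:iid}.}
The square of $h$ is subadditive over products, so the sample satisfies \eqref{eq:info} with $\Sigma/N$. The lower bound follows from Corollary \ref{cor:sharp}(a) and $B(\Sigma/N)\succeq N^{-k}(\Sigma_1+\cdots+\Sigma_k)$.

For the upper bound, draw a label $j\geq0$ with probability $p_j=a\,4^{-j}(j+1)^{-2}$, where $a\in[1/2,1]$ normalizes the sum. Observe $j$ and $Z^{-1}g$, where $Z$ is the noise of Lemma \ref{lem:noise} for $2\cdot4^{-j}\Sigma$ and $\varepsilon=1$. As $\sum_jp_j4^j\leq2$, this model satisfies \eqref{eq:info}.

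Let $\hat g$ be the first observation carrying the largest label $j^*$. It is unbiased, and $P\preceq C\sum_k\EE(4^{-kj^*})\Sigma_k$. Let $j_N$ be the largest $j$ with $Np_j\geq1$. Then $4^{-j_N}=O(\log^2N/N)$. Since $p_{j-1}\geq4p_j$, the probability that $j^*<j_N-i$ is at most $\exp(-4^i)$. So $\EE(4^{-kj^*})=O(4^{-kj_N})$. Thus $P$ is dominated by a matrix of rank $m_{k-1}$ plus $C(\Sigma)(\log^2N/N)^kId$, which proves the claim. \qed

\begin{remark}\label{rem:global}
The constants do not depend on the admissible norm, and neither does the prior. This freedom enlarges the domain of validity.

Let $G$ be simply connected and nilpotent. Take a basis $(e_i)$ adapted to the lower central series, with $e_i$ of depth $k_i\geq1$, and declare it orthogonal with $|e_i|=at^{k_i}$. For a fixed large $a$ this norm is admissible for all $t\in(0,1]$, and the length of any vector tends to zero with $t$. So \eqref{eq:main}, \eqref{eq:upper} and Corollary \ref{cor:sharp}(b),(c) are \emph{global}: they hold for every $\Sigma$, with no condition on the size of the error.

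On $SE(d)$ one may likewise shrink the norm of the translations, so that only the rotational parts of $\Sigma$ and of the error need to be small. On any group, \eqref{eq:info} remains true when $\Sigma$ is decreased, so Theorem \ref{thm:lower} can always be applied with a smaller matrix.
\end{remark}

\begin{remark}
Proposition \ref{prop:up} also applies to a given smooth prior, as in filtering. Let $J_b$ be the Bayesian information matrix, that is, the Fisher matrix of the joint law of $(g,X)$ under left translations of $g$. The error map commutes with these translations, so \eqref{eq:almost} holds with $\Sigma=J_b^{-1}$. Hence, if $J_b\succeq Id$, the bound \eqref{eq:main} holds with $B(J_b^{-1})$, for the same estimators as in Theorem \ref{thm:lower}.
\end{remark}

\section{Links with homogeneous spaces and with earlier bounds}

Let $\Theta=K\backslash G$, where $K$ is a compact subgroup with Lie algebra $\fk$. Choose an $Ad_K$-invariant admissible norm, and let $p$ be the orthogonal projection onto $\fm=\fk^\perp$. A model on $\Theta$ is a model on $G$ with $\PP_{kg}=\PP_g$ for $k\in K$. An invariant metric on $\Theta$ is given by an $Ad_K$-invariant matrix $\Sigma\succ0$ on $\fm$, which we regard as a singular matrix on $\fg$. Condition \eqref{eq:info} then says that the Fisher metric is at most this metric.

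The error $g\hat g^{-1}K\in G/K$ depends on $\hat g$ only through $K\hat g$. Near the origin it equals $\exp(\zeta)K$ for a unique small $\zeta\in\fm$. Up to conventions of side and sign, this is the error used in \cite{khan}. We let $P=\EE(\zeta\zeta^T)$. Differentiating $\exp(tx)\exp(\zeta)=\exp(\zeta_t)k_t$ shows that \eqref{eq:ode} is replaced by $\dot\zeta=D(\zeta)x$, where
$$
D(\zeta)=\Big(p\,\frac{1-e^{-ad_\zeta}}{ad_\zeta}\Big|_\fm\Big)^{-1}p\,e^{-ad_\zeta},\qquad D(0)=p .
$$

\begin{proposition}
The inequalities of Theorems \ref{thm:lower} and \ref{thm:upper} hold on $\Theta$ in the form
$$
P\succeq c\,D(\zeta)B(\Sigma)D(\zeta)^T,\qquad P\preceq(1+\varepsilon)\,p\Big(\sum_{k=1}^nL^{2k-2}\Sigma_k\Big)p^T .
$$
Here $c\,\zeta\zeta^T\preceq P$, the set $U_{1/2}$ is replaced by a fixed small ball of the chart, and the constants may depend on $G$, $K$ and the norm, but not on $\Sigma$.
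\end{proposition}

\begin{proof}
The proof of Theorem \ref{thm:lower} shows that the law of the error, now a measure on $G/K$, satisfies \eqref{eq:almost}. The equation $\dot\zeta=D(\zeta)\beta$ is analytic, so Lemma \ref{lem:variation} holds for it when $\zeta_0$ and $\beta$ are small. The proof of Proposition \ref{prop:up} then applies with $D$ in place of $\Psi$.

For the converse, let $Q$ be as in Lemma \ref{lem:noise}. It is $Ad_K$-invariant. So for $y\in\fk$, the operator $ad_y$ is skew-symmetric on $(\fh,\norm\cdot_Q)$, and its norm there is its spectral radius, at most $|y|$. Together with \eqref{eq:flat}, this shows that the bracket has norm $O(1/L)$ for the norm associated with $Q+L^{-2}Id_\fk$. Since $Q\preceq CL^{-2}Id$, that norm is equivalent, within a factor $C$, to the one associated with the block diagonal matrix $pQp^T+L^{-2}Id_\fk$, for which $p$ is an orthogonal projection.

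Consequently, for $x\in\fm$, the field $V(\zeta)=D(\zeta)x$ satisfies on $(\fm,\norm\cdot_{pQp^T})$ the estimates used in \eqref{eq:speed}. Give $\zeta$ the radial density $\phi^2$ in this space, and observe $K\exp(-\zeta)g$. The law of $\zeta$ is $Ad_K$-invariant, so this is a model on $\Theta$. It satisfies \eqref{eq:info} by \eqref{eq:speed}, because $pQp^T\succeq\Sigma$. The observation itself is an unbiased estimator with error $\zeta$. \qed
\end{proof}

\subsection{Differences}

On $SO(3)$, with $[e_1,e_2]=e_3$ and its cyclic permutations, let $\Sigma=\mathrm{diag}(s_1,s_2,s_3)$ with $1\gg s_1\geq s_2\geq s_3$. Then $\Sigma_2=2\,\mathrm{diag}(s_2s_3,s_1s_3,s_1s_2)$, and up to absolute constants
$$
B\asymp\mathrm{diag}(s_1,\ s_2,\ s_3+s_1s_2).
$$
This proves the claim of the introduction. When $s_3\ll s_1s_2$, no model with this Fisher matrix comes near a bound of the form $MJ^{-1}M^T$ with $M$ close to the identity, since such a bound has smallest eigenvalue of order $s_3$.

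Long brackets are needed in general. If the only nonzero brackets are $[e_1,e_j]=e_{j+1}$ for $2\leq j<n$, and $\Sigma=e_1e_1^T+e_2e_2^T$, then the direction $e_n$ first appears in $\Sigma_{n-1}$.

On the Heisenberg group, $[e_1,e_2]=e_3$, the tensor $H$ of \cite{BB} vanishes and that bound is the Euclidean one. Here the constant in front of the bracket can be located. Let $X=Z^{-1}g$ and $\hat g=X$, where $\log Z$ has density $\psi^2$ for a Schwartz function $\psi$. Then $J_{ii}=4\norm{E_i\psi}^2$ for $i=1,2$, with
$$
E_1=\partial_1+\tfrac12\xi_2\partial_3,\qquad E_2=\partial_2-\tfrac12\xi_1\partial_3,\qquad[E_1,E_2]=-\partial_3 .
$$
Take the unitary Fourier transform in $\xi_3$, with dual variable $\omega$. The commutation relation and the Cauchy-Schwarz inequality give
$$
\Lambda:=\int|\omega|\,|\hat\psi|^2\leq2\norm{E_1\psi}\norm{E_2\psi}=\tfrac12\sqrt{J_{11}J_{22}},
$$
while $P_{33}=\norm{\partial_\omega\hat\psi}^2$. The lowest eigenvalue of $-\partial_\omega^2+|\omega|$ is $a=1.018\ldots$, where $-a$ is the first zero of the derivative of the Airy function. By scaling, $t^{-2}P_{33}+t\Lambda\geq a$ for all $t>0$. Optimizing over $t$ yields
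$$
\boxed{P_{33}\geq\frac{16a^3}{27\,J_{11}J_{22}}\geq\frac{0.62}{J_{11}J_{22}}},
$$
whatever the value of $J_{33}$. A Gaussian $\log Z$ with covariance $\mathrm{diag}(s,s,s^2/4)$ has $J_{11}=J_{22}=2/s$, so $P_{33}J_{11}J_{22}=1$. The best constant thus lies between $0.62$ and $1$.

The same group shows that $\Psi$ cannot be dropped from \eqref{eq:main}. Let $\Sigma=e_1e_1^T$, so that $B=\Sigma$. An equivariant estimator may have the error $\exp(te_1)\exp(be_2)$, with $t$ standard Gaussian and $b\neq0$ fixed. Its logarithm is $(t,b,bt/2)$, so $P$ vanishes on the linear form $b\xi_1/2-\xi_3$, whereas $B$ does not.

\section{Conclusion}

We have identified, up to constants depending only on the dimension, what the Fisher matrix implies about estimation on a Lie group. The answer is the finite sum $B(J^{-1})$ of iterated brackets. Its first term is the classical bound. The other terms express that the commutator of two poorly observed motions is itself poorly observed, and they can be dominant at any noise level. The result applies to biased estimators, is global on simply connected nilpotent groups, and carries over to homogeneous spaces with compact isotropy.

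Two questions remain. Our general constants are not sharp, and the one in Lemma \ref{lem:variation} is not explicit, although the Heisenberg example shows that the true constants can be of order one. Also, on compact groups our converse covers small errors only. When the errors wind around the group, the shape of large balls of the Fisher metric comes into play, and the problem meets the uniform doubling question raised in \cite{EGS}.

\end{document}
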